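# The Limits of Branching in the Method of Moments for Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-branched Method of Moments (MoM) solves a closed multiclass product-form queueing network by replacing one large matrix difference equation with many small ones. We determine how far this idea can be taken. We consider all schemes made of finitely many linear recursions in the population of one class, with coefficients rational in the populations, that drive one another acyclically through polynomial forcing terms.

For generic networks with $M$ queues, $R$ classes and positive delays, the largest recursion of such a scheme has order at least $\binom{R}{\min\{M,\lceil R/2\rceil\}}$. This bound is attained, and the multi-branched MoM is within a factor $M$ of it. Memory can be improved much more. A scheme run in one pass must store $\binom{M+R}{R}-1$ numbers, whereas with independent passes the exact minimum is $\sum_{j=1}^{\min\{M,R\}}\binom Rj$. This equals $2^R-1$ for every $M\ge R$. Nearly minimal memory can be reached at the price of a factor $2^{O(\min\{M,R\})}$ in work, and an exponential price is in general unavoidable for these schemes.

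## I. Introduction

The exact analysis of a closed product-form queueing network [2] reduces to the computation of normalizing constants. Classical methods, such as Mean Value Analysis (MVA) [15], take time polynomial in the population, but the degree grows with the size of the model. Casale's Method of Moments [5] and its class-oriented variant [7] instead carry a vector of constants, the *basis*, whose length does not depend on the population. They update it once per job by solving a linear system.

The basis is long when queues and classes are both numerous. The multi-branched MoM [6], [8] therefore attaches a smaller system to each subset of the queues, and each system is driven by those with one queue fewer. The savings are large, and they come from adding a single family of identities to MoM. This raises the question of whether other identities, other branches or nonlinear couplings could give similar savings again. The analysis in [6] counts the equations available for one type of basis, so it does not rule this out.

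We answer the question for the *branching schemes* defined in Section II. These may carry arbitrary quantities, which need not be normalizing constants, and they may be run in several independent passes. Put

$$q=\min\{M,R\},\qquad n=\binom{M+R}{R},\qquad d^*=\binom{R}{\min\{M,\lceil R/2\rceil\}},\qquad m^*=\sum_{j=1}^{q}\binom Rj .$$

For generic models with positive delays, we prove the following.

1. The least possible order of the largest system is $d^*$, and the least possible sum of the orders is $n$. One scheme attains both.
2. The least possible memory is $n-1$ numbers with one pass, and $m^*$ numbers with any finite number of passes.
3. Memory exactly $m^*$ requires $M!/(M-q)!$ passes. Memory $(1+1/q)m^*$ is possible with $2^{O(q)}n$ updates per job.
4. If $M=R$ is a multiple of 6, memory $2^{R+o(R)}$ requires $(27/4)^{R-o(R)}$ updates per job. Without a memory limit, $4^R$ suffice.

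The upper bounds come from unrolling the multi-branched recursion into chains of subnetworks. For the lower bounds we compute the difference Galois group of the normalizing constant. It is a block triangular group whose pattern is the inclusion order on subnetworks, so every branching scheme has to accommodate this order.

Section II gives definitions and earlier work, and Section III treats a small model. The algorithms are Theorems 1 and 2 in Section IV, and the lower bounds are Theorems 3 and 4 in Section V. Section VI derives the costs listed above, and Section VII concludes.

## II. Background

The network has $M$ fixed-rate single-server queues and $R$ classes. Class $r$ has demand $D_{k,r}>0$ at queue $k$, delay $Z_r\ge0$ and population $N_r$. We write $\vec N=(N_1,\dots,N_R)$, $N=\sum_rN_r$ and $[M]=\{1,\dots,M\}$. The vector $\vec 1_T$ is the indicator of a set $T$ of classes, and $T+r$ and $T-r$ denote insertion and deletion of an element.

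The model that keeps only the queues in $S\subseteq[M]$ has normalizing constants $G_S(\vec N)$, with generating function [3]

$$F_S(z)=\sum_{\vec N}G_S(\vec N)z^{\vec N}=\frac{\exp(\sum_rZ_rz_r)}{\prod_{k\in S}\ell_k(z)},\qquad \ell_k(z)=1-\sum_rD_{k,r}z_r .$$

We set $G_S(\vec N)=0$ if some $N_r<0$. The goal is to compute $G=G_{[M]}$. Throughputs are then the ratios $G(\vec N-\vec 1_r)/G(\vec N)$.

A *subnetwork* is a set $S\subseteq[M]$ with $|S|\le q$, and its *weight* is $w(S)=\binom{R}{|S|}$. The largest weight is $d^*$, and the weights sum to $n$ by Vandermonde's identity. A *full chain* is a nested sequence of subnetworks of sizes $0,1,\dots,q$. The weights of its nonempty members sum to $m^*$.

A model is *regular* if every square submatrix of $[\mathbf 1\mid D]$ is nonsingular, where $\mathbf 1$ is a column of ones.

### A. Computational Solution

At each subset of the queues, the multi-branched MoM solves an equation

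$$\mathbf A(\vec N)\vec V(\vec N)=\vec V^{-k}(\vec N)+\mathbf B(\vec N)\vec V(\vec N-\vec 1_R),\tag{1}$$

in which $\vec V^{-k}$ comes from models with one queue fewer. With full branching, the order given in [6] for a subset of $j$ queues is $R\binom{j+l-1}{l}$, where $l=\max\{1,R-j\}$. This equals $j\binom Rj$ for $j<R$ and $jR$ otherwise. A block triangular form of the MoM system already appears in [5]. Explicit summation formulas for $G$ [9] need little memory, but their number of terms grows with the population.

Several of our tools come from other work.

- Residues and partial fractions of generating functions are applied to normalizing constants in [3], [11].
- Recursions with bases indexed by minors are known for hypergeometric integrals and contingency tables [12], [17]. Theorem 1 is a queueing counterpart, arranged by subnetworks.
- Splitting a dynamic program over subsets according to chains is a known way to save space [13], recently developed in [1], [10]. Theorem 2 uses the bucket orders of that literature. There, covering the chains is the framework in which algorithms are designed. Here Theorem 4 proves that every branching scheme yields such a cover.
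- The use of Galois groups to decide whether an equation reduces to equations of lower order is developed by Singer [16] for differential equations. See [4] for difference equations.

### B. Branching Schemes

A *branching scheme* for a given model is a finite partially ordered set of *nodes*. Node $i$ carries a vector $X_i(\vec N)\in\mathbb C^{d_i}$, and $d_i$ is its *order*. We require

$$\begin{aligned}X_i(\vec N+\vec 1_R)&=A_i(\vec N)X_i(\vec N)+P_i\big(\vec N;\ X_j(\vec N),\ j\prec i\big),\\ G(\vec N)&=P\big(\vec N;\ \text{all } X_i(\vec N)\big).\end{aligned}\tag{2}$$

The matrices $A_i$ are rational in $\vec N$. The maps $P_i$ and $P$ are polynomial in the $X$'s, with coefficients rational in $\vec N$. All coefficients may depend arbitrarily on the demands and delays. The identities need only hold when all populations are large and $\vec N$ avoids the zeros of some fixed nonzero polynomial.

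Only the recursion on class $R$ is constrained. Initial values, and hence all processing of the other classes, are free. A family of equations (1) takes the form (2) whenever the matrices $\mathbf A$ have full column rank: multiply by a left inverse and substitute the recursions of the smaller models.

A *pass* is a set of nodes that contains all predecessors of its members, so that it can be advanced by itself, one job at a time. Its *memory* is the sum of its orders. A *schedule* is a finite list of passes that together contain every node. The *memory* of a schedule is the largest memory of its passes. Its *work* is the sum of their memories, which is the number of values updated per job.

Memory counts numbers rather than bits. The lower bounds charge nothing for evaluating $P$, and our algorithms evaluate it with one running sum.

## III. Motivating Example

Let $M=R=2$ and $Z_1=Z_2=1$, with demands $(1,3)$ at queue 1 and $(2,1)$ at queue 2. Since $2\ell_1-\ell_2=1-5z_2$, we have

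$$G(\vec N)=5\,G(\vec N-\vec 1_2)+2\,G_{\{2\}}(\vec N)-G_{\{1\}}(\vec N).\tag{3}$$

The full model thus needs a recursion of order one, driven by the two single-queue models. Each of these needs order two. For queue 1,

$$\begin{aligned}G_{\{1\}}(\vec N)&=G_\emptyset(\vec N)+G_{\{1\}}(\vec N-\vec 1_1)+3\,G_{\{1\}}(\vec N-\vec 1_2),\\ (N_2+1)\,G_{\{1\}}(\vec N-\vec 1_1+\vec 1_2)&=3N_1G_{\{1\}}(\vec N)-2\,G_{\{1\}}(\vec N-\vec 1_1).\end{aligned}$$

Apart from the explicit term $G_\emptyset$, we store $1+2+2=5$ numbers.

Now observe that (3) is linear in its two forcing terms. We can run it once with only the first, run it again with only the second, and add the results. The intermediate values are no longer normalizing constants, but each run stores only $1+2=3$ numbers. Section V shows that order two, memory five for one pass, and memory three for several passes are all optimal for a generic model of this size.

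## IV. The Method of Moments on Chains

### A. Basis Reduction

Assume that the model is regular. For a set $W$ of classes with $|W|=|S|-1$, define $(y_k)_{k\in S}$ and $\eta_s$ by

$$\sum_{k\in S}y_k=1,\qquad \eta_s=\sum_{k\in S}y_kD_{k,s},\qquad \eta_s=0\ \text{ for } s\in W .$$

For $|T|=|S|$ and $r\notin T$, define $(c_s)_{s\in T+r}$ and $\mu$ by

$$c_r=1,\qquad \sum_{s\in T+r}D_{k,s}c_s=0\ \text{ for }k\in S,\qquad \mu=\sum_{s\in T+r}c_sZ_s .$$

By Cramer's rule, every $y_k$, every $c_s$, and every $\eta_s$ with $s\notin W$ is a signed ratio of minors of $[\mathbf 1\mid D]$. They are therefore nonzero.

Put $g_{S,T}(\vec N)=G_S(\vec N-\vec 1_T)$. The basis of a subnetwork $S$ is $V_S=(g_{S,T})_{|T|=|S|}$, which has length $w(S)$.

**Theorem 1.** *In a regular model, for every subnetwork $S$ and class $r$,*

$$V_S(\vec N+\vec 1_r)=A_{S,r}(\vec N)V_S(\vec N)+\sum_{k\in S}B_{S,k,r}(\vec N)V_{S-k}(\vec N),\tag{4}$$

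*where the matrix entries are polynomials in $\vec N$ divided by $N_r+1$. The initial values are $V_\emptyset(\vec 0)=1$ and $V_S(\vec 0)=0$ for $S\ne\emptyset$. There are also constants $\kappa_S\neq0$ such that*

$$G(\vec N)=\sum_{|S|=q}\kappa_SG_S(\vec N)=\sum_{|S|=q}\kappa_S\,g_{S,[q]}(\vec N+\vec 1_{[q]}).\tag{5}$$

*Hence there is a branching scheme with one node of order $w(S)$ for each subnetwork $S$.*

*Proof.* We have $\sum_ky_k\ell_k=1-\sum_{s\notin W}\eta_sz_s$. Multiply by $F_S$ and take the coefficient at $\vec N-\vec 1_W$:

$$g_{S,W}(\vec N)=\sum_{k\in S}y_k\,g_{S-k,W}(\vec N)+\sum_{s\notin W}\eta_s\,g_{S,W+s}(\vec N).\tag{6}$$

The operator $\sum_sc_s\,\partial/\partial z_s$ annihilates every $\ell_k$ with $k\in S$, so it multiplies $F_S$ by $\mu$. The coefficient at $\vec N-\vec 1_T$ gives

$$(N_r+1)\,g_{S,T}(\vec N+\vec 1_r)=\mu\,g_{S,T}(\vec N)-\sum_{s\in T}c_sN_s\,g_{S,T-s}(\vec N).\tag{7}$$

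Consider an entry $g_{S,T}(\vec N+\vec 1_r)$ of the new basis. If $r\in T$, it equals $g_{S,T-r}(\vec N)$, which (6) expresses through bases at $\vec N$. If $r\notin T$, apply (7) and then (6). This proves (4). The initial values follow from the definition of $g_{S,T}$.

If $M\le R$, then (5) is trivial. Otherwise, taking $W=[R]$ gives an identity $\sum_k y_k\ell_k=1$ for any $R+1$ queues. Repeated use of these identities writes $F_{[M]}=\sum_{|S|=R}\kappa_SF_S$, that is,

$$1=\sum_{|S|=R}\kappa_S\prod_{k\notin S}\ell_k .$$

At the common zero $z_S$ of the $\ell_k$ with $k\in S$, only one term survives. Thus $\kappa_S=\prod_{k\notin S}\ell_k(z_S)^{-1}\ne0$. ∎

### B. Splitting into Passes

Choose *cut levels* $0=j_0<j_1<\dots<j_L=q$. They divide the levels $1,\dots,q$ into *buckets* of lengths $b_a=j_a-j_{a-1}$.

**Theorem 2.** *For any cut levels, a regular model with positive delays has a branching scheme of largest order $d^*$ with the following schedule. One pass has memory 1, and there are*

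$$\binom Mq\frac{q!}{b_1!\cdots b_L!}\quad\text{further passes, each of memory}\quad\sum_{a=1}^L\sum_{i=1}^{b_a}\binom{b_a}{i}\binom{R}{j_{a-1}+i}.\tag{8}$$

*Proof.* Go from $\vec 0$ to $\vec N+\vec 1_{[q]}$ by adding the jobs of classes $1,\dots,R$ in this order. To *run a family* $\mathcal F\ni\emptyset$ of subnetworks means to apply (4) along this path to the members of $\mathcal F$, omitting the terms with $S-k\notin\mathcal F$.

Let $\pi$ be a chain from $\emptyset$ to $S$ that adds one queue at a time, and let $V^\pi$ be the vector obtained at $S$ by running $\pi$ alone. Running $\mathcal F$ gives at $S$ the sum of $V^\pi$ over all such chains inside $\mathcal F$, because these sums satisfy the same recursion and initial conditions. In particular, the true basis $V_S$ is the sum over all chains to $S$.

For each sequence $S_0\subset S_1\subset\dots\subset S_L$ with $|S_a|=j_a$, run the family of all $S$ such that $S_{a-1}\subseteq S\subseteq S_a$ for some $a$. Every full chain lies in exactly one of these families. Adding the results therefore gives $V_S$ for all $|S|=q$, and (5) gives $G$. The two expressions in (8) count the families and the weight of the nonempty members of each.

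Finally, divide all vectors by $V_\emptyset(\vec N)=\prod_rZ_r^{N_r}/N_r!$. This multiplies the matrices in (4) by $(N_r+1)/Z_r$. It also turns $V_\emptyset$ into the constant 1, which needs no node. One separate pass computes $V_\emptyset$, and $P$ multiplies by it. Since class $R$ is added last, the resulting vectors satisfy (2). ∎

The coefficients in (6) and (7) can be recomputed whenever they are needed. The algorithms of both theorems therefore use $(N+q)(M+R)^{O(1)}$ arithmetic operations per unit of work, for all classes together. They store twice the stated memory, plus the input and $R^{O(1)}$ numbers.

## V. The Limits of Branching

### A. Generic Models

From now on $r=R$. An *index* is a pair $(S,T)$ with $T\subseteq[R-1]$ and $|T|\in\{|S|-1,|S|\}$. A subnetwork $S$ has $\binom{R-1}{|S|-1}+\binom{R-1}{|S|}=w(S)$ indices, so there are $n$ in all.

The *multiplier* $\theta_i$ of an index $i=(S,T)$ is defined from the coefficients of Section IV. It is $\eta_R$, taken with $W=T$, if $|T|=|S|-1$. It is $\mu$ if $|T|=|S|$.

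A model is *generic* if it is regular, its delays are positive, and its multipliers are nonzero and multiplicatively independent. The last condition means that $\prod_i\theta_i^{k_i}\ne1$ for every nonzero integer vector $(k_i)$. In particular, the multipliers are distinct.

**Lemma 1.** *For all $M,R\ge1$, almost every model is generic, and some model with integer demands and delays is generic.*

*Proof.* Append the row $Z$ to $D$. By Cramer's rule, each multiplier is, up to sign, a minor of this matrix that uses column $R$, divided by a polynomial that does not involve column $R$. Different indices give different minors, and these are non-proportional irreducible polynomials in the entries. Each product $\prod\theta_i^{k_i}$ with $(k_i)\neq0$ is therefore a nonconstant rational function. This proves the first claim.

A minor is irreducible and of degree one in each of its variables, so its rational zeros are Zariski dense among its zeros. For each $i$, choose a rational zero of the $i$th numerator at which no other numerator and no denominator vanishes. Choose one more rational point at which none of these polynomials vanishes and all square submatrices of $[\mathbf 1\mid D]$ are nonsingular. Reduce the points modulo distinct large primes, and combine them into positive integers by the Chinese remainder theorem. The resulting model is regular, and the $i$th prime occurs in the factorization of $\theta_i$ and of no other multiplier. ∎

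The model is assumed generic throughout the rest of this section.

### B. The Galois Group of the Recursion

We first treat $N_1,\dots,N_{R-1}$ as constants and put $t=N_R$. Fix $n_0\ge1$, large enough for the scheme under study. Consider the ring of all complex functions of integers $N_1,\dots,N_{R-1}\ge n_0$. The nonzero polynomials form a multiplicative subset that does not contain $0$, so some prime ideal avoids them. Let $C$ be the algebraic closure of the fraction field of the quotient by this ideal.

In $C$, the elements $N_1,\dots,N_{R-1}$ are algebraically independent over $\mathbb C$. A function that vanishes nowhere is a unit, and so has a nonzero image in $C$.

A function of $\vec N$ now gives a sequence in $C$ indexed by $t$. Let $\mathrm{Seq}$ be the ring of $C$-valued sequences, two of them being identified if they agree for large $t$. It is an algebra over $K=C(t)$, and the shift $\sigma:t\mapsto t+1$ is an automorphism. Nonzero polynomials in $\vec N$ become units, so the identities (2) hold in $\mathrm{Seq}$. We also put $\tau=1/(t+1)$ and $\hat K=C((\tau))$.

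A *module* is a finite-dimensional space over $K$, or over $\hat K$, with a bijective $\sigma$-semilinear map $\phi$. Any finite-dimensional $\sigma$-stable $K$-subspace of $\mathrm{Seq}$ is a module. We write $\langle\mathcal U\rangle$ for the category generated by $\mathcal U$ under sums, tensor products, duals and subquotients. We use three standard facts [14, Ch. 1, in particular §1.4 and Prop. 1.20].

- **(G1)** The category $\langle\mathcal U\rangle$ is equivalent to the category of representations of a linear algebraic group $\mathrm{Gal}(\mathcal U)$ over $C$. The equivalence preserves dimensions and the operations above, and $\mathcal U$ corresponds to a faithful representation. For $\mathcal U'\in\langle\mathcal U\rangle$, the image of the group in the corresponding representation is $\mathrm{Gal}(\mathcal U')$.
- **(G2)** The group $\mathrm{Gal}(\hat K\otimes\mathcal U)$ is a closed subgroup of $\mathrm{Gal}(\mathcal U)$, and extending scalars to $\hat K$ corresponds to restricting representations to it.
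- **(G3)** Over $K$, the group of connected components of $\mathrm{Gal}(\mathcal U)$ is cyclic.

A one-dimensional module with $\phi(e)=ae$ is trivial exactly when $a=\sigma f/f$ for some nonzero scalar $f$. If $f\in\hat K$ has leading term proportional to $\tau^{-\delta}$, then

$$\sigma f/f=1+\delta\tau+O(\tau^2).\tag{9}$$

Collect the sequences $g_{S,T}$ of all indices in a column $x=(u,v)$. The part $u$ holds those with $|T|=|S|-1$, and $v$ holds those with $|T|=|S|$. Equation (7), and equation (6) at $\vec N+\vec 1_R$, read

$$\sigma v=\tau(\mu v-\gamma u),\qquad \sigma u=\alpha u+\beta\,\sigma v .$$

Here $\alpha$ and $\mu$ now denote the diagonal matrices of multipliers. The nonzero entries of $\gamma$ and $\beta$ are as follows.

- Row $(S,T)$ of $\gamma$ has $c_sN_s$ in column $(S,T-s)$, for each $s\in T$.
- Row $(S,W)$ of $\beta$ has $\eta_s$ in column $(S,W+s)$, for each $s\in[R-1]\setminus W$. It also has $y_k$ in column $(S-k,W)$, for each $k\in S$.

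Thus $\sigma x=Ax$, where

$$A=\begin{pmatrix}I&\beta\\0&I\end{pmatrix}\begin{pmatrix}\alpha&0\\-\tau\gamma&\tau\mu\end{pmatrix}=\underbrace{\begin{pmatrix}\alpha&0\\0&0\end{pmatrix}}_{A^{(0)}}+\tau\underbrace{\begin{pmatrix}-\beta\gamma&\beta\mu\\-\gamma&\mu\end{pmatrix}}_{A^{(1)}}.\tag{10}$$

The factorization shows that $A$ is defined and invertible at every $t\in C$ other than $-1$. Let $\mathcal M$ be the module of row vectors $f\in K^n$ with $\phi(f)=\sigma(f)A$. Then $f\mapsto fx$ maps $\mathcal M$ to $\mathrm{Seq}$ and carries $\phi$ to $\sigma$.

**Lemma 2.** *There are row vectors $h_i\in C[[\tau]]^n$, congruent modulo $\tau$ to the unit vectors, such that $\phi(h_i)=\lambda_ih_i$ and*

$$\lambda_i=\theta_i\,\tau^{e_i}\big(1+\rho_i\tau+O(\tau^2)\big),\qquad e_i\in\{0,1\},\qquad \rho_i\in\mathbb CN_1+\dots+\mathbb CN_{R-1}.$$

*Proof.* It suffices to find $Q\equiv I \pmod\tau$ with $AQ=\sigma(Q)\,\mathrm{diag}(\lambda_i)$, and to take the rows of $Q^{-1}$.

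We first separate $u$ from $v$. A matrix $Q=\begin{pmatrix}I&Y'\\Y&I\end{pmatrix}$ satisfies $AQ=\sigma(Q)\,\mathrm{diag}(A_u,A_v)$ if

$$\begin{aligned}A_u&=\alpha-\tau\beta\gamma+\tau\beta\mu Y,&\qquad \sigma(Y)A_u&=\tau(\mu Y-\gamma),\\ A_v&=\tau(\mu-\gamma Y'),& \sigma(Y')A_v&=(\alpha-\tau\beta\gamma)Y'+\tau\beta\mu .\end{aligned}$$

Seek $Y=\sum_{m\ge1}Y_m\tau^m$ and $Y'=\sum_{m\geq1}Y'_m\tau^m$. The coefficients of $\tau^m$ express $Y_m\alpha$ and $\alpha Y'_m$ through earlier coefficients. Since $\alpha$ is invertible, a solution exists. It has $Y_1'=-\alpha^{-1}\beta\mu$, so

$$A_u=\alpha-\tau\beta\gamma+O(\tau^2),\qquad A_v/\tau=\mu+\tau\gamma\alpha^{-1}\beta\mu+O(\tau^2).$$

Both series have the form $\Delta+\tau\Delta_1+\cdots$, where $\Delta$ is diagonal with distinct entries. We transform such a series to a diagonal one, $\Delta+\sum_m\Lambda_m\tau^m$, by a matrix $I+\sum_mQ_m\tau^m$ in which each $Q_m$ has zero diagonal. At order $m$, the matrix $\Delta Q_m-Q_m\Delta-\Lambda_m$ is prescribed by earlier terms, and this determines $Q_m$ and $\Lambda_m$. At order one, $\Lambda_1$ is the diagonal of $\Delta_1$. The claim about $\rho_i$ follows because $\alpha,\beta,\mu$ have entries in $\mathbb C$, while the entries of $\gamma$ are linear forms in $N_1,\dots,N_{R-1}$. ∎

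By (9) and genericity, no product $\prod\lambda_i^{k_i}$ with $(k_i)\ne0$ has the form $\sigma f/f$. The lines $\hat Kh_i$ are therefore pairwise non-isomorphic, and $\mathrm{Gal}(\hat K\otimes\mathcal M)$ is a torus $\mathbb T$ of dimension $n$.

For a subnetwork $S$, let $\mathcal M_S$ be spanned by the unit vectors of the indices $(S',T)$ with $S'\subseteq S$. By (10), it is a submodule. The next proof uses a difference analogue of the classical Fuchs relation.

**Lemma 3.** *Every submodule of $\mathcal M$ is a sum of modules $\mathcal M_S$.*

*Proof.* Let $\mathcal N$ be a submodule of dimension $k\geq1$. Choose a generator $\omega$ of the line $\bigwedge^k\mathcal N$ whose coordinates are coprime polynomials in $t$, and let $\delta$ be their largest degree. We first show that $\delta=0$.

Write $\phi(\omega)=a\omega$ with $a\in K$. At each $t\ne-1$, the matrix $A$ is invertible and both $\omega(t)$ and $\omega(t+1)$ are nonzero. Hence $a$ has no zero or pole there, and so $a$ is a constant times a power of $\tau$.

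On the other hand, $\hat K\otimes\mathcal N$ is spanned by a subset $\{h_i:i\in J\}$, since the lines $\hat Kh_i$ are non-isomorphic. Thus $\omega=f\bigwedge_{i\in J}h_i$, where $f$ has leading term proportional to $\tau^{-\delta}$. It follows that $a=(\sigma f/f)\prod_{i\in J}\lambda_i$. The second term in the expansion of $a$ must vanish, so by (9),

$$\delta+\sum_{i\in J}\rho_i=0 .$$

Since $1,N_1,\dots,N_{R-1}$ are linearly independent over $\mathbb C$, we get $\delta=0$.

Therefore $\mathcal N$ is spanned by a subspace $\mathcal N_0\subseteq C^n$, which must be stable under both $A^{(0)}$ and $A^{(1)}$. Polynomials in $A^{(0)}$ give the projection onto each $u$-coordinate and the projection $\Pi$ onto all the $v$-coordinates. Polynomials in $\Pi A^{(1)}\Pi=\mathrm{diag}(0,\mu)$ give the projection onto each $v$-coordinate. So $\mathcal N_0$ is spanned by unit vectors. If it contains index $i$ and $A^{(1)}_{ij}\neq0$, then it contains index $j$.

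For fixed $S$, the block $\gamma$ lets us remove any class from a set of size $|S|$, and the block $\beta\mu$ lets us add any class of $[R-1]$ to a set of size $|S|-1$. These moves lead from any index of $S$ to all the others. If $S\ne\emptyset$, then $S$ has an index in $u$, from which $\beta\mu$ leads to an index of $S$ with any one queue deleted. Hence $\mathcal N$ contains $\mathcal M_S$ as soon as it contains one index of $S$. ∎

**Lemma 4.** *There is a basis of the representation of $\Gamma=\mathrm{Gal}(\mathcal M)$ in which each vector $a$ is labelled by a subnetwork $S(a)$, each label $S$ occurs $w(S)$ times, and*

$$\Gamma=\{\,U\in GL_n(C):\ U_{ab}=0\text{ unless }S(a)\subseteq S(b)\,\}.$$

*Proof.* By (G2), $\Gamma$ contains $\mathbb T$. Choose a basis in which $\mathbb T$ is the group of all invertible diagonal matrices.

We claim that $\Gamma$ is connected. If not, (G3) gives a nontrivial character of some finite order $k$. It corresponds to a one-dimensional module $\phi(e)=ae$ with $a^k=\sigma f/f$ for some $f\in K$. The orders of the zeros and poles of $a$ then sum to zero along each coset of $\mathbb Z$ in $C$. Hence $a=\zeta\,\sigma f'/f'$ with $\zeta\in C$ and $f'\in K$. The connected group $\mathbb T$ lies in the kernel of the character, so the module is trivial over $\hat K$. By (9), $\zeta=1$. The module is thus trivial over $K$, a contradiction.

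Let $E_S$ be the subrepresentation corresponding to $\mathcal M_S$. It is stable under $\mathbb T$, so it is spanned by basis vectors. Give the label $S$ to the basis vectors of $E_S$ that lie outside $\sum_{S'\subsetneq S}E_{S'}$. There are $w(S)$ of them. Every basis vector receives a label, and it receives only one because $\sum_S w(S)=n$. By Lemma 3, a vector labelled $S$ generates $E_S$.

The Lie algebra of $\Gamma$ contains all diagonal matrices, so it is spanned by matrix units $\mathsf e_{ab}$. The pairs $(a,b)$ that occur form a transitive relation, since $[\mathsf e_{ab},\mathsf e_{bc}]=\mathsf e_{ac}$ for $a\ne c$. As $\Gamma$ is connected, the subrepresentation generated by $b$ is spanned by those $a$ for which $\mathsf e_{ab}$ occurs. Thus $\mathsf e_{ab}$ occurs exactly when $S(a)\subseteq S(b)$. The two groups in the statement are connected and have the same Lie algebra, so they are equal. ∎

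### C. Lower Bounds

We now relate an arbitrary scheme to $\mathcal M$. The *rank* of an algebraic group is the dimension of its maximal tori. It cannot increase on passing to a subgroup or a quotient, and it is unchanged on dividing by a unipotent normal subgroup.

**Lemma 5.** *Given a branching scheme, one can attach modules $\mathcal U_i$ and $\mathcal W_i$ to each node $i$, with $\dim\mathcal W_i\le d_i$, so that:*

1. *$\mathcal M$ belongs to $\langle\bigoplus_i\mathcal U_i\rangle$;*
2. *every composition factor of $\mathcal M$ belongs to $\langle\bigoplus_i\mathcal W_i\rangle$;*
3. *for every pass $\mathcal P$, the rank of $\mathrm{Gal}(\bigoplus_{i\in\mathcal P}\mathcal U_i)$ is at most the memory of $\mathcal P$.*

*Proof.* Replace $\vec N$ by $\vec N-\vec 1_{[q-1]}$ throughout the scheme. By (5), its output becomes

$$\hat g=\sum_{|S|=q}\kappa_S\,g_{S,[q-1]},$$

a combination of entries of $u$. Every entry of $x$ comes from a positive function, so it is nonzero in $\mathrm{Seq}$. By Lemma 3, the map $\mathcal M\to\mathrm{Seq}$ is then injective, and we identify $\mathcal M$ with its image. All $\kappa_S$ are nonzero, so Lemma 3 also shows that no proper submodule of $\mathcal M$ contains $\hat g$. Hence any module in $\mathrm{Seq}$ that contains $\hat g$ contains $\mathcal M$.

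Sums and products of modules inside $\mathrm{Seq}$ are quotients of direct sums and tensor products. Here a product means the span of the products of elements, and the empty product is $K$.

We define $\mathcal U_i\subset\mathrm{Seq}$ inductively so that it contains the entries of $X_i$. The entries of the forcing term $P_i$ lie in a finite sum $\mathcal B_i$ of products of modules $\mathcal U_j$ with $j\prec i$. Let $\mathcal U_i$ be spanned by $\mathcal B_i$ and the entries of $X_i$. It is $\sigma$-stable by (2). Put $\mathcal W_i=\mathcal U_i/\mathcal B_i$, which has dimension at most $d_i$.

The composition factors of a tensor product are subquotients of tensor products of composition factors. By induction, those of $\mathcal U_i$ therefore lie in $\langle\bigoplus_{j\preceq i}\mathcal W_j\rangle$. The output $\hat g$ lies in a finite sum of products of the $\mathcal U_i$, and hence so does $\mathcal M$. This proves claims 1 and 2.

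The group in claim 3 acts on the direct sum of the composition factors of $\bigoplus_{i\in\mathcal P}\mathcal U_i$ with unipotent kernel. Since $\mathcal P$ contains the predecessors of its members, the image is a quotient of $\mathrm{Gal}(\bigoplus_{i\in\mathcal P}\mathcal W_i)$. The latter embeds in $\prod_{i\in\mathcal P}GL_{d_i}$, whose rank is the memory of $\mathcal P$. ∎

The first lower bound says that the nodes of any scheme have room for the nodes of Theorem 1.

**Theorem 3.** *In any branching scheme for a generic model, the subnetworks can be assigned to nodes so that the total weight assigned to each node $i$ is at most $d_i$.*

*Proof.* By Lemma 4, the direct sum of the composition factors of $\mathcal M$ has Galois group $\prod_SGL_{w(S)}$. By Lemma 5, this is a quotient of $H=\mathrm{Gal}(\bigoplus_i\mathcal W_i)$. Comparing ranks gives $\sum_id_i\ge n$.

A Levi subalgebra of $\mathrm{Lie}\,H$ maps onto $\bigoplus_S\mathfrak{sl}_{w(S)}$. It therefore has distinct simple ideals $\mathfrak l_S\cong\mathfrak{sl}_{w(S)}$, one for each $S$ with $w(S)\ge2$. By faithfulness, $\mathfrak l_S$ acts nontrivially on the representation of some $\mathcal W_i$. Assign $S$ to that node.

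Fix $i$, and decompose its representation into irreducibles under the sum of the ideals assigned to it. Each irreducible is a tensor product with one factor for each ideal, and a nontrivial factor for $\mathfrak l_S$ has dimension at least $w(S)$. A product of integers that are at least 2 is at least their sum. Every assigned ideal acts nontrivially on some irreducible, so the assigned weight is at most $d_i$.

The remaining subnetworks have weight one. They fit in the unused capacity because $\sum_id_i\ge n$. ∎

The second lower bound says that any schedule distributes the full chains among its passes, as the schedules of Theorem 2 do.

**Theorem 4.** *Let $\mathcal P_1,\mathcal P_2,\dots$ be a schedule of a branching scheme for a generic model. There are families $\mathcal F_1,\mathcal F_2,\dots$ of subnetworks such that every full chain is contained in some $\mathcal F_\nu$, and each $\mathcal P_\nu$ has memory at least*

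$$\sum_{\emptyset\ne S\in\mathcal F_\nu}w(S).$$

*Proof.* Let $H=\mathrm{Gal}(\bigoplus_i\mathcal U_i)$ and $H_\nu=\mathrm{Gal}(\bigoplus_{i\in\mathcal P_\nu}\mathcal U_i)$. The passes contain all nodes, so $H$ embeds in $\prod_\nu H_\nu$. By Lemma 5, $H$ maps onto $\Gamma$, and hence some torus $\mathbb T'\subseteq H$ maps onto $\mathbb T$. The diagonal entries of $\mathbb T$ pull back to multiplicatively independent characters $\chi_a$ of $\mathbb T'$.

Fix a full chain. List the basis vectors whose labels belong to it as $a_0,a_1,\dots,a_{m^*}$, in nondecreasing order of label. The first, $a_0$, is the unique vector labelled $\emptyset$, so it is the same for every chain.

By Lemma 4, each $\mathsf e_{a_{j-1}a_j}$ lies in $\mathrm{Lie}\,\Gamma$. The surjection $\mathrm{Lie}\,H\to\mathrm{Lie}\,\Gamma$ commutes with the adjoint action of $\mathbb T'$. We can therefore lift $\mathsf e_{a_{j-1}a_j}$ to an eigenvector $\xi_j$ with character $\chi_{a_{j-1}}/\chi_{a_j}$. The nested bracket

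$$[\xi_1,[\xi_2,[\dots,\xi_{m^*}]]]$$

maps to $\mathsf e_{a_0a_{m^*}}\neq0$. It is thus nonzero, and has a nonzero image in some $\mathrm{Lie}\,H_\nu$. Then *every* $\xi_j$ has a nonzero image in this same $\mathrm{Lie}\,H_\nu$. Assign the chain to $\nu$.

The kernel of $\mathbb T'\to H_\nu$ acts trivially on $\mathrm{Lie}\,H_\nu$. Consequently the characters $\chi_{a_{j-1}}/\chi_{a_j}$ are trivial on this kernel, and so are the characters $\chi_{a_j}/\chi_{a_0}$.

Let $\mathcal F_\nu$ be the union of the chains assigned to $\nu$. The characters $\chi_a/\chi_{a_0}$ with $\emptyset\ne S(a)\in\mathcal F_\nu$ are independent, and they all factor through the image of $\mathbb T'$ in $H_\nu$. Their number is therefore at most the rank of $H_\nu$. By Lemma 5, this is at most the memory of $\mathcal P_\nu$. ∎

## VI. Computational Complexity

*Order of the linear systems.* Solving a system is commonly charged as the square or the cube of its order. Theorem 1 is optimal for all such costs at once.

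**Corollary 1.** *For a generic model and any real $p\ge1$, every branching scheme satisfies*

$$\max_id_i\ge d^*,\qquad \sum_id_i^{\,p}\ \ge\ \sum_{j=0}^{q}\binom Mj\binom Rj^{p}.$$

*The scheme of Theorem 1 attains equality in both. In particular, the least possible work is $n$.*

*Proof.* Apply Theorem 3 and the inequality $(a+b)^p\ge a^p+b^p$. ∎

The largest order in the fully branched MoM is at most $Md^*$, so no further identity can reduce it by more than a factor $M$ within this class of schemes. Moreover, a scheme with $k$ nodes has a node of order at least $n/k$. This accounts for the observation in [6] that a single branch saves little: an exponential reduction of the order below $n$ requires exponentially many nodes.

*Space requirements.* Here much larger savings are available.

**Corollary 2.** *For a generic model, the least memory over all branching schemes and schedules is $m^*$. Memory $m^*$ requires at least $M!/(M-q)!$ passes, and one more than this suffices. A schedule with a single pass has memory at least $n-1$.*

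*Proof.* In Theorem 4, some family contains a full chain, so the memory is at least $m^*$. If the memory equals $m^*$, no family contains two full chains, and there are $M!/(M-q)!$ of them. With a single pass, the family contains every subnetwork. For the upper bound, cut at every level in Theorem 2. ∎

The single-pass bound $n-1$ is attained only up to the explicit factor $V_\emptyset$, and the corresponding claim in Section I should be read in this sense. Theorem 1 uses memory $n$, and dividing by $V_\emptyset$ moves one number into a trivial pass of its own.

*Intermediate cases.* The factorial number of passes disappears once slightly more memory is allowed, but an exponential overhead remains.

**Corollary 3.**

*(a) A regular model with positive delays has a schedule with memory at most $(1+1/q)m^*$ and work $2^{O(q)}n$, where the implied constant is absolute.*

*(b) For a generic model with $M=R$ divisible by 6, every schedule satisfies*

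$$\mathrm{work}\times\mathrm{memory}^2\ge 27^R/R^{O(1)}.$$

*Proof.* (a) We use short buckets where the weights are large and long buckets elsewhere. Let $j^*=\min\{M,\lceil R/2\rceil\}$. Within the levels $1,\dots,q$, a step from distance $i$ to distance $i+1$ from $j^*$ multiplies $\binom Rj$ by at most $(j^*-i)/j^*\le1-i/q$. A level at distance $s\ge2$ therefore has weight at most $d^*e^{-s^2/(4q)}$.

Put $s_0=\lceil4\sqrt{q\ln(2q)}\,\rceil$, and make each level at distance less than $s_0$ a bucket of its own. These levels contribute at most $m^*$ to the memory in (8).

For $s=s_0,2s_0,4s_0,\dots$ with $s\le q$, consider the levels at distance in $[s,2s)$ on one side of $j^*$. Split them into at most $17q/s$ buckets of length at most $\lfloor s^2/(8q)\rfloor$. This is possible because $\lfloor s^2/(8q)\rfloor\ge s^2/(16q)$. Each of these levels contributes at most

$$2^{s^2/(8q)}\,d^*e^{-s^2/(4q)}\le d^*e^{-s_0^2/(8q)}\le \frac{d^*}{4q^2}.$$

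There are at most $q$ levels and $d^*\le m^*$, so the memory bound follows.

The logarithm of the multinomial coefficient in (8) is at most $\sum_ab_a\ln(q/b_a)$. The central buckets contribute at most $2s_0\ln q=O(q)$. By concavity, the buckets for one value of $s$ and one side contribute at most $s\ln(17e\,q^2/s^2)$. These terms sum to $O(q)$, because $s$ doubles and stays at most $q$. Thus there are $\binom Mq2^{O(q)}$ passes. Finally, $\binom Mqm^*\le2^qn$: if $q=M$ then $m^*\le n$, and if $q=R$ then $\binom Mq\le n$ and $m^*<2^q$.

(b) Every nested triple of subnetworks of sizes $R/3$, $R/2$ and $2R/3$ extends to a full chain, so it lies in one of the families of Theorem 4. If pass $\nu$ has memory $m_\nu$, its family has at most $m_\nu/\binom Rj$ members of size $j\geq1$. Counting the triples gives

$$\sum_\nu m_\nu^3\ \ge\ \binom{R}{R/3}^2\binom{R}{R/2}\frac{R!}{(R/3)!^2\,(R/6)!^2}.$$

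The right side is $27^R/R^{O(1)}$ by Stirling's formula. The left side is at most the work times the square of the memory. ∎

*Comparison with MoM.* The table gives the counts for $M=R=11$, the largest case considered in [6]. The first two rows use the basis sizes stated there. Memory is measured as in Section II, so it excludes coefficient matrices. The trivial pass for $V_\emptyset$ is omitted.

| Method | Largest order | Memory | Passes |
|---|---:|---:|---:|
| MoM [5] | 3,879,876 | 3,879,876 | 1 |
| Multi-branched MoM [6] | 2,772 | 3,879,986 | 1 |
| Theorem 2, no interior cut | 462 | 705,431 | 1 |
| Theorem 2, cut at level 5 | 462 | 16,281 | 462 |
| Theorem 2, cut at every level | 462 | 2,047 | 39,916,800 |

The last row is optimal in memory but impractical. A single interior cut already divides the memory of the third row by about 43, for about 11 times the work.

## VII. Conclusions

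We have determined the smallest system order and the smallest memory that branching schemes can achieve on generic closed multiclass networks with positive delays. The multi-branched MoM is within a factor $M$ of the best order. Its memory can be reduced to at most $2^R-1$ numbers, for any number of queues, by running chains of subnetworks separately. Both limits follow from the fact that the inclusion order on subnetworks is encoded in the Galois group of the normalizing constant.

The lower bounds apply to schemes of the form (2). They do not cover algorithms whose state, number of passes or coefficient degrees grow with the population, or recursions that are nonlinear in their own state. Models with zero delays or degenerate demands may admit smaller schemes, and their exact limits are not determined here. The best exponential rate of work at nearly minimal memory also remains open.

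## References

[1] A. J. Ameli, J. Nederlof, and S. Wang. Improved space-time tradeoffs for permutation problems via extremal combinatorics. arXiv:2604.05661, 2026.

[2] F. Baskett, K. M. Chandy, R. R. Muntz, and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *JACM*, 22(2):248–260, 1975.

[3] A. Bertozzi and J. McKenna. Multidimensional residues, generating functions, and their application to queueing networks. *SIAM Review*, 35(2):239–268, 1993.

[4] H. Bou KaedBey, M. van Hoeij, and M. C. Tsui. Solving order 3 difference equations. arXiv:2402.03868, 2024.

[5] G. Casale. An efficient algorithm for the exact analysis of multiclass queueing networks with large population sizes. In *Proc. ACM SIGMETRICS/IFIP Performance*, pages 169–180, 2006.

[6] G. Casale. The multi-branched method of moments for queueing networks. arXiv:0902.3065, 2009.

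[7] G. Casale. CoMoM: Efficient class-oriented evaluation of multiclass performance models. *IEEE Trans. on Software Engineering*, 35(2), 2009.

[8] G. Casale. A generalized method of moments for closed queueing networks. *Performance Evaluation*, 68(2):180–200, 2011.

[9] G. Casale. Accelerating performance inference over closed systems by asymptotic methods. In *Proc. ACM SIGMETRICS*, 2017.

[10] J. Dallant and L. Kozma. Improved space-time tradeoff for TSP via extremal set systems. arXiv:2604.05645, 2026.

[11] A. I. Gerasimov. On normalizing constants in multiclass queueing networks. *Operations Research*, 43(4), 1995.

[12] Y. Goto and K. Matsumoto. Pfaffian equations and contiguity relations of the hypergeometric function of type $(k+1,k+n+2)$ and their applications. arXiv:1602.01637, 2016.

[13] M. Koivisto and P. Parviainen. A space-time tradeoff for permutation problems. In *Proc. ACM-SIAM SODA*, 2010.

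[14] M. van der Put and M. F. Singer. *Galois Theory of Difference Equations*. Lecture Notes in Mathematics 1666, Springer, 1997.

[15] M. Reiser and S. S. Lavenberg. Mean-value analysis of closed multichain queuing networks. *JACM*, 27(2), 1980.

[16] M. F. Singer. Solving homogeneous linear differential equations in terms of second order linear differential equations. *American Journal of Mathematics*, 107, 1985.

[17] Y. Tachibana, Y. Goto, T. Koyama, and N. Takayama. Holonomic gradient method for two way contingency tables. arXiv:1803.04170, 2018.
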